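\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\DLR}{\ensuremath{\mathcal{DLR}_{\mathit{reg}}}}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\Down}{\mathit{Down}}
\newcommand{\Next}{\mathit{Next}}
\newcommand{\Pend}{\mathit{Pend}}
\newcommand{\Init}{\mathit{Init}}
\newcommand{\Old}{\mathit{Old}}
\newcommand{\New}{\mathit{New}}
\newcommand{\val}{\mathit{val}}

\title{A Square-Root Exponent for Conjunctive Query Containment\\
under Description Logic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Calvanese, De Giacomo and Lenzerini showed that containment of unions of
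conjunctive queries is decidable under constraints in the Description Logic
\DLR, over arbitrary (possibly infinite) models. If the input has size $n$ and
the right-hand query has $\ell$ existential variables, their algorithm takes
time $2^{n^{O(\ell)}}$.

We lower this bound to $2^{n^{O(\sqrt\ell)}}$, even with numbers written in
binary. When the maximum arity of relations is fixed and $\ell/\log n\to\infty$,
we obtain time $2^{2^{(1+o(1))w}}$, where
$w=\sqrt{\frac12\,\ell\log n\,\log(\ell/\log n)}$. We prove unconditionally that
$w$ cannot be replaced by $(1-\epsilon)w$, for any polynomial-time computable
$\ell=\ell(n)$ between $\omega(\log n)$ and $n^{1-\Omega(1)}$.

The same method decides containment in time $2^{n^{O(1)}(1+s)}$, where $s$ is the
number of minimal separators of the right-hand query. Containment is therefore
in EXPTIME for every class of right-hand queries with polynomially many minimal
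separators. All these bounds carry over to query answering.
\end{abstract}

\section{Introduction}
\label{sec-intro}

A query $q$ is contained in a query $q'$ under a schema $\Sch$ if every answer
to $q$ is an answer to $q'$ in every database that satisfies $\Sch$. Computing
certain answers over an incomplete database is a special case, in which $q$
lists the known facts. This paper is about the time needed to solve these
problems when $\Sch$ is written in an expressive Description Logic.

Calvanese, De Giacomo and Lenzerini \cite{CDL} studied the logic \DLR, which has
relations of any arity, Boolean operators, number restrictions and regular
expressions. Their main theorem decides containment of unions of conjunctive
queries in time
\begin{equation}\label{eq-old}
  2^{p(|\Sch|+|q|+|q'|\cdot\ell_1^{\ell_2})}.
\end{equation}
Here $p$ is a polynomial, $\ell_1$ counts the variables of $q$ and the constants
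of both queries, and $\ell_2$ counts the existential variables of $q'$. They
asked whether a double exponential is necessary.

Lutz \cite{Lutz} showed that it is, by proving 2EXPTIME-hardness for
$\mathcal{ALCI}$. Membership in 2EXPTIME has been extended to transitive roles
\cite{GHLS}, to regular path queries \cite{CEO,COS}, and to numbers in binary
\cite{BR}. These results identify the complexity class, but they fix the top
exponent only up to a polynomial. The general algorithms that we know work with
sets of subqueries or of rewritings of $q'$. For a query with $\ell$ variables
there can be $2^{\Omega(\ell)}$ of these, so the top exponent in the resulting
bounds is at least linear in $\ell$.

Better bounds are known for queries of special shape. Tree-shaped right-hand
queries give EXPTIME \cite{CDL}; acyclicity and bounded treewidth under guarded
rules are examined in \cite{BMPa,BMPb}. For extensions of Propositional Dynamic
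Logic, EXPTIME bounds follow from bounded intersection width \cite{GLL} or
bounded conjunctive width \cite{FFP}. Without constraints, Figueira \cite{Fig}
showed that the size of minimal edge cuts governs containment of conjunctive
regular path queries.

We keep the setting of \cite{CDL}, except that numbers may be written in binary.
Let $n$ bound the size of the input, and let $\ell\ge1$ bound the number of
existential variables in a disjunct of $q'$. All logarithms are in base two. For
$\ell>\log n$ put
\[
  w(n,\ell)=\sqrt{\tfrac12\;\ell\cdot\log n\cdot\log(\ell/\log n)}.
\]
Our results are the following.
\begin{enumerate}
\item Containment is decidable in time $2^{n^{O(\sqrt\ell)}}$
  (Corollary~\ref{cor-sqrt}). For fixed maximum arity and
  $\ell/\log n\to\infty$, it is decidable in time $2^{2^{(1+o(1))w(n,\ell)}}$
  (Theorem~\ref{thm-sharp}).
\item The last bound is optimal, including the constant in $w$, whenever
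  $\ell=\ell(n)$ is polynomial-time computable and lies between
  $\omega(\log n)$ and $n^{1-\Omega(1)}$ (Theorem~\ref{thm-lower}). No
  complexity assumption is needed. In terms of the input size alone, the
  infimum of the $c$ for which containment is decidable in time $2^{2^{n^c}}$
  is $1/2$ (Corollary~\ref{cor-half}).
\item Containment is decidable in time $2^{n^{O(1)}(1+s)}$, where $s$ is the
  number of minimal separators of $q'$ (Corollary~\ref{cor-sep}). This gives
  EXPTIME for classes of queries with unbounded treewidth and unbounded cuts.
\end{enumerate}

All the upper bounds are instances of Theorem~\ref{thm-main}. The idea is that a
match of $q'$ in a tree-like model cannot be both long and wide. After a few
steps in any direction it passes through an element that receives few variables,
and it can be cut there. So it is enough to record subqueries with a small
boundary, provided that each element also knows a neighbourhood of itself. We
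obtain the optimal constant by letting the permitted boundary shrink with the
distance.

Several ingredients come from earlier work. Cutting at a thin layer is familiar
from separator theorems \cite{LT}. Dynamic programming over minimal separators
is a standard method for computing treewidth \cite{BT}. We handle binary numbers
by the argument of Eisenbrand and Shmonin \cite{ES}, and regular expressions by
two-way automata \cite{Vardi}. The lower bound follows the plan of Lutz
\cite{Lutz}, in which a query compares the leaves of trees that encode
successive configurations. What we add there is a comparison that uses
asymptotically as few variables as possible.

Section~\ref{sec-prelim} fixes the notation. Section~\ref{sec-upper} gives the
algorithm and its analysis, and Section~\ref{sec-lower} proves the lower bound.
Section~\ref{sec-answer} treats query answering, and Section~\ref{sec-concl}
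lists some open questions.

\section{Schemas and Queries in \DLR}
\label{sec-prelim}

\subsection{Schemas}

Concepts $C$, relations $\R$ and regular expressions $E$ are formed from atomic
concepts $A$ and atomic relations $\mathbf P$ by the rules
\begin{align*}
 C &::= \top_1 \mid A \mid \neg C \mid C_1\sqcap C_2 \mid \exists E.C \mid
        \exists[\$i]\R \mid (\le c\,[\$i]\R)\\
 \R &::= \top_\nu \mid \mathbf P \mid (\$i/\nu:C) \mid \neg\R \mid
        \R_1\sqcap\R_2\\
 E &::= \varepsilon \mid \R|_{\$i,\$j} \mid E_1\circ E_2 \mid E_1\sqcup E_2
        \mid E^*.
\end{align*}
Arities $\nu$ range from $2$ to a maximum $r$, and expressions must respect
them. A \emph{schema} is a finite set of inclusions between concepts, or between
relations of equal arity. Arities are written in unary and the numbers $c$ in
binary.

An interpretation $\I$ has a domain, denoted by $\top_1$, in which distinct
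constants denote distinct elements. It interprets $\top_\nu$ as a set of
$\nu$-tuples that includes all relations of arity $\nu$. We call the members of
these sets the \emph{tuples of} $\I$. Negation is complement within $\top_1$ or
$\top_\nu$, and $\sqcap$ is intersection. The relation $(\$i/\nu:C)$ consists of
the tuples in $\top_\nu$ whose $i$-th component is in $C$. An element belongs to
$\exists[\$i]\R$ if it is the $i$-th component of some tuple in $\R$, and to the
\emph{number restriction} $(\le c\,[\$i]\R)$ if there are at most $c$ such
tuples. The expression $\R|_{\$i,\$j}$ is the projection of $\R$ on components
$i,j$. The other regular operators denote identity, composition, union and
reflexive transitive closure, and $\exists E.C$ holds at the elements with an
$E$-successor in $C$. A \emph{model} of a schema is an interpretation, finite or
infinite, that satisfies all its inclusions.

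\subsection{Queries}

A \emph{query} $q(\vec x)$ is a disjunction of conjunctions of atoms $C(t)$ and
$\R(\vec t\,)$, where $C$ and $\R$ may be complex and the arguments are variables
or constants. The variables in $\vec x$ are \emph{distinguished}. The others are
\emph{existential}, and are quantified separately in each disjunct. We write
$\Sch\models q\subseteq q'$ if $q^\I\subseteq q'^\I$ for all models $\I$ of
$\Sch$.

The \emph{graph} of a disjunct has its existential variables as vertices. Two of
them are adjacent if they occur in a common atom. For a set $K$ of vertices of a
graph $G$, let $N(K)$ be the set of vertices outside $K$ with a neighbour in
$K$. A nonempty set $S$ is a \emph{minimal separator} if $G-S$ has at least two
components $K$ with $N(K)=S$. We write $\sep(q')$ for the number of minimal
separators, summed over the disjuncts of $q'$, and $\sep_k(q')$ for the number
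of those with at most $k$ vertices.

A \emph{tree decomposition} of $G$ is a finite tree whose nodes carry sets of
vertices, called bags. Every edge of $G$ must lie within a bag, and the bags
containing a given vertex must form a nonempty subtree. The \emph{adhesion} of
an edge of the tree is the intersection of its two bags.

\subsection{Example}

The following query asks for $m$ firms and $m$ customers, of prescribed kinds,
such that every firm supplies every customer:
\[
 q'()\leftarrow\bigwedge_{i\le m}A_i(x_i)\wedge\bigwedge_{j\le m}B_j(y_j)\wedge
 \bigwedge_{i,j\le m}\texttt{SUPPLIES}(x_i,y_j).
\]
For $m\ge2$ all its variables lie on cycles, and (\ref{eq-old}) is double
exponential in $m$. Its graph has treewidth $m$ but only two minimal separators,
so our bound is single exponential.

In contrast, take two variables joined by $m$ paths, each with $m$ inner
variables. This query has $m^2+2$ variables and at least $m^m$ minimal
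separators. The hard queries of Section~\ref{sec-lower} refine this shape.

\section{Checking Query Containment}
\label{sec-upper}

Fix an instance $\Sch,q,q'$ of size at most $n$, in which each disjunct of $q'$
has at most $\ell$ existential variables. A \emph{part} of a disjunct of $q'$ is
either the conjunction of the atoms belonging to one component of its graph, or
a single atom without existential variables. We call the latter parts
\emph{ground}.

Choose one disjunct of $q$, and one part of each disjunct of $q'$. The
\emph{names} are the distinguished variables, the existential variables of the
chosen disjunct of $q$, and the constants of both queries. A
\emph{counterexample} is a model of $\Sch$, with values for the names, in which
the chosen disjunct is true and the chosen parts are false. Containment fails if
and only if some choice has a counterexample. There are $2^{O(n)}$ choices, so
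we fix one. In the rest of this section, ``variable'' means an existential
variable of $q'$.

\subsection{Tree-Like Models}

An interpretation is \emph{tree-like} if it is built as follows. We start from a
\emph{core}, which consists of the named elements and at most $n$ tuples over
them. Then, in $\omega$ rounds, we \emph{attach} tuples to elements. A tuple
attached to $a$ has $a$ in one position and pairwise distinct fresh elements in
the others. The \emph{blocks} are the set of core elements and the sets of
components of attached tuples. The incidence graph of blocks and elements is a
tree. In particular, two distinct elements share at most one block.

In a \emph{weighted} tree-like interpretation, each attached tuple has a
positive integer weight. When a number restriction is evaluated at $a$, the
tuples attached to $a$ are counted with their weights. All other tuples are
counted once.

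\begin{lemma}\label{lem-tree}
If there is a counterexample, then there is a weighted tree-like one in which
$O(n\log n)$ tuples are attached to each element and all weights are
$2^{O(n)}$. Conversely, if there is a weighted tree-like counterexample, then
there is a counterexample.
\end{lemma}

\begin{proof}
Let $\I$ be a counterexample. We build a tree-like $\I'$ and a map $\pi$ from
its elements and tuples to those of $\I$. The core consists of the named
elements and the tuples required by the chosen disjunct of $q$, and $\pi$ is the
identity on it. Whenever $\pi(a)$ is the $i$-th component of a tuple $t$ of
$\I$, and no copy of $t$ has $a$ in position $i$ yet, we attach such a copy to
$a$. Atomic concepts and relations are pulled back along $\pi$.

For all $a$ and $i$, the map $\pi$ is a bijection between the tuples with $a$ in
position $i$ and those with $\pi(a)$ in position $i$. By induction on
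expressions, $\pi$ preserves and reflects membership in all concepts and
relations. A match of a chosen part in $\I'$ would project to $\I$. Hence $\I'$
is a counterexample.

Next we select some of the tuples attached to each element $a$. For each
subconcept $\exists E.C$ of the input, take a finite automaton for $E$ of linear
size, whose letters are projections. For each state from which a path starting
at $a$ can be accepted at an element of $C$, fix a shortest such run. If its
first step uses a tuple attached to $a$, select that tuple with weight one. This
selects $O(n)$ tuples.

Read $\exists[\$i]\R$ as $\neg(\le0\,[\$i]\R)$, and let $c_1,\dots,c_\mu$ be the
bounds of the number restrictions in the input. For each $j$, pick $c_j+1$ of
the remaining tuples attached to $a$ that the $j$-th restriction counts at $a$,
or all of them if there are fewer. Each picked tuple has a nonzero vector in
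$\{0,1\}^\mu$, which says which restrictions count it. Give the picked tuples
nonnegative integer weights so that the weighted sum of their vectors equals the
plain sum, and so that the number $t$ of positive weights is least.

Suppose that $2^t>(t+1)^\mu$. Then two different sets of tuples of positive
weight have the same plain sum. After their common members are removed, both
sets are still nonempty. We can raise the weights on one set and lower them on
the other until some weight vanishes, contradicting the choice of $t$. So
$t=O(n\log n)$. Select these $t$ tuples too. Their weights are at most
$\sum_j(c_j+1)$.

Delete every attached tuple that was not selected, with everything below it. At
a surviving element, the weighted count for a number restriction equals the old
count, or both exceed the bound. The first step of each fixed run from a
surviving element survives. By induction on expressions, and for $\exists E.C$
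on the length of a shortest run, all subexpressions of the input keep their
truth values. Deletion therefore creates no match, and we have the required
counterexample.

For the converse, work from the core outwards, and replace each tuple of weight
$u$, together with everything below it, by $u$ copies. Each copy satisfies the
same expressions as its original, and matches project to the original.
\end{proof}

From now on we consider only interpretations within the bounds of
Lemma~\ref{lem-tree}. We arrange each of them as a tree. The root is an extra
node whose children are the core elements. The children of an element are the
fresh components of the tuples attached to it. The number of children of a node
is bounded by a number $b\ge n$ with
\[
  b=O(r\,n\log n).
\]
\emph{Distance} is measured in this tree, counting a move to a parent, a child
or a sibling as one step. Elements of a common block are at distance at most
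one.

\subsection{Reduction of Query Containment to a Marking Problem}

Call a sequence of integers $k_1\ge k_2\ge\dots\ge k_J\ge0$ \emph{admissible} if
\begin{equation}\label{eq-adm}
  \sum_{j=2}^{J}(k_j+1)>\ell/2 .
\end{equation}
Fix such a sequence, and put $k_0=k_1$.

Let $G$ be the graph of a chosen part that is not ground, and let $V$ be its set
of vertices. A \emph{piece} of this part is a pair $(S,K)$, where $S$ is a
minimal separator of $G$ with $|S|\le k_1$ and $K$ is a component of $G-S$. The
piece \emph{holds at} an element $a$ if some assignment sends all of $S$ to $a$
and satisfies every atom that has a variable in $K$.

A \emph{marking} assigns a set of pieces to each element. A mark $(S,K)$ at $a'$
is \emph{visible from} $a$ if the distance $j$ between $a$ and $a'$ is at most
$J$ and $|S|\le k_j$.

Let $(S,K)$ be a piece or the pair $(\emptyset,V)$. It is \emph{supported at}
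$a$ if there are a set $Z\subseteq K$ and an assignment $f$ on $S\cup Z$ such
that:
\begin{enumerate}
\item[(i)] $f$ sends $S$ to $a$, and all its values are within distance $J$ of
  $a$;
\item[(ii)] $f$ satisfies every atom that has a variable in $Z$ and no variable
  outside $S\cup Z$;
\item[(iii)] for every component $K'$ of $G[K\setminus Z]$, the assignment $f$
  sends $N(K')$ to a single element, and that element has a mark $(S',K')$
  visible from $a$.
\end{enumerate}
A marking is \emph{closed} if every piece supported at an element is marked
there, and no pair $(\emptyset,V)$ is supported anywhere.

\subsection{Correctness of the Reduction}

We first show that a match can be cut along minimal separators. The extremal
argument is the usual one for minimal triangulations; see \cite{PS,BT}.

\begin{lemma}\label{lem-dec}
Let $h$ be a match of a part with graph $G$ in a tree-like interpretation. Then
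$G$ has a tree decomposition in which $h$ maps each bag into a block, and each
adhesion is a minimal separator that $h$ maps to a single element.
\end{lemma}

\begin{proof}
Take the finite subtree of the incidence tree of blocks and elements that spans
the image of $h$, with preimages under $h$ as bags. This is a tree decomposition
in which each bag is mapped into a block. Among all decompositions with this
property, choose one in which as few pairs of variables as possible share a bag.
Subject to this, let it have as few nodes as possible.

Let $tt'$ be an edge with adhesion $S$. The bag of $t$ contains some
$u\notin S$, since otherwise we could contract the edge. Let $K$ be the
component of $u$ in $G-S$. It occurs only on the side of $t$. Suppose that some
$s\in S$ is not in $N(K)$. Replace the side of $t$ by two copies, both joined to
$t'$ at their copy of $t$. Intersect the bags of the first copy with
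$K\cup N(K)$, and remove $K$ from the bags of the second. The result is a tree
decomposition, because any variable occurring in both copies belongs to $S$.
Its bags are subsets of old bags, and $u$ and $s$ no longer share one. This
contradicts our choice, so $N(K)=S$.

The same argument gives a second such component on the side of $t'$. Since $G$
is connected, $S$ is nonempty. Hence $S$ is a minimal separator.

If an adhesion has two distinct images, then both adjacent bags are mapped into
the unique block containing those images. Contract all such edges, taking unions
of bags. The new bags are still mapped into blocks, and the remaining adhesions
do not change.
\end{proof}

\begin{theorem}\label{thm-marking}
A weighted tree-like interpretation has a closed marking if and only if every
chosen part that is not ground is false in it.
\end{theorem}

\begin{proof}
``$\Leftarrow$'' Mark at each element the pieces that hold there. Suppose that
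$(S,K)$ is supported at $a$ by $Z$ and $f$. An atom with a variable in a
component $K'$ of $G[K\setminus Z]$ has all its variables in $K'\cup N(K')$. By
(iii), we can extend $f$ to each $K'$ separately so as to satisfy these atoms.
Together with (ii), this satisfies every atom with a variable in $K$. So a
supported piece holds, and a supported pair $(\emptyset,V)$ would give a match.
The marking is thus closed.

``$\Rightarrow$'' Fix a closed marking, and suppose that $h$ is a match of a
chosen part with graph $G$ and vertex set $V$. Take a decomposition as in
Lemma~\ref{lem-dec}. For an edge $e$, let $S_e$ be its adhesion and let $a_e$ be
the image of $S_e$.

Direct $e$ towards a side that contains more than $\ell/2$ variables outside
$S_e$, if there is one. At most one side qualifies. Some node has no outgoing
edge, and we make it the root. Let $V_e$ be the set of variables that occur
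below $e$ and are not in $S_e$. It is a union of components of $G-S_e$. For
every edge $e_0$ at the root we have $|V_{e_0}|\le\ell/2$.

We prove the following claim by induction from the leaves:
\begin{quote}
if $|S_e|\le k_1$ and $K$ is a component of $G[V_e]$, then $(S_e,K)$ is marked
at $a_e$.
\end{quote}
Let $t$ be the lower end of $e$, and put $a=a_e$. The \emph{level} of an edge
$e'$ below $t$ is the distance from $a$ to $a_{e'}$. Bags are mapped into
blocks. Therefore the edges from $t$ to its children have level at most one, and
the levels of consecutive edges differ by at most one. Call $e'$ \emph{thin} if
its level $j$ is at most $J$ and $|S_{e'}|\le k_j$.

We show that a downward path from $t$ without thin edges has no edge of level
$J$ or more. Otherwise it has edges $e_1,\dots,e_J$ of levels $1,\dots,J$, and
$|S_{e_j}|\ge k_j+1$. These adhesions have distinct images, so they are pairwise
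disjoint. They all lie in $V_{e_0}\cup S_{e_0}$ for a single edge $e_0$ at the
root. At most one of them meets $S_{e_0}$, because $S_{e_0}$ has a single image.
The others lie in $V_{e_0}$. As $k_1$ is the largest term of the sequence, we get
\[
  \ell/2\ \ge\ |V_{e_0}|\ \ge\ \sum_{j=2}^J(k_j+1),
\]
contrary to (\ref{eq-adm}).

Let $Y$ be the union of the bags that can be reached downwards from $t$ without
crossing a thin edge. By the previous paragraph, $h(Y)$ is within distance $J$
of $a$. Put $Z=K\cap Y$, and let $f$ be the restriction of $h$ to $S_e\cup Z$.
Then (i) and (ii) hold.

The set $V_e\setminus Y$ is the union of the sets $V_{e'}$, where $e'$ ranges
over the topmost thin edges. These sets are pairwise disjoint and nonadjacent.
Hence each component $K'$ of $G[K\setminus Z]$ is a component of one
$G[V_{e'}]$, and $\emptyset\ne N(K')\subseteq S_{e'}$. By induction,
$(S_{e'},K')$ is marked at $a_{e'}$. This mark is visible from $a$ because $e'$
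is thin. So (iii) holds, $(S_e,K)$ is supported at $a$, and the claim follows.

Finally, let $t$ be the root and let $a$ be the image of a variable in its bag.
The same argument, with $V$ in place of $V_e$ and $K$, shows that
$(\emptyset,V)$ is supported at $a$. This is impossible for a closed marking.
\end{proof}

\subsection{Complexity of Query Containment}

We use two facts about automata on infinite $b$-ary trees. First, a two-way
alternating B\"uchi automaton with $m$ states has an equivalent nondeterministic
parity automaton with $2^{(mb)^{O(1)}}$ states and $(mb)^{O(1)}$ priorities. It
can be built in time polynomial in that number of states and in the size of the
given automaton \cite{Vardi}. Second, emptiness of a nondeterministic parity
automaton of size $z$ with $c$ priorities is decidable in time $z^{O(c)}$, by
solving a parity game.

\begin{theorem}\label{thm-main}
There is a polynomial $p$ such that, given an admissible sequence
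$k_1,\dots,k_J$, one can decide whether $\Sch\models q\subseteq q'$ in time
$2^{p(n)\cdot B}$, where
\[
  B=\sum_{j=1}^{J}b^{\,j}\bigl(1+\sep_{k_j}(q')\bigr)
  \qquad\text{and}\qquad b=O(r\,n\log n).
\]
\end{theorem}

\begin{proof}
The pieces can be listed by brute force in time $2^{O(n)}$. We encode a weighted
tree-like interpretation by labelling its tree, padded with blank nodes to a
full $b$-ary tree. The label of an element gives its index among its siblings,
its names, and a set of subconcepts of the input. For each tuple attached to the
element, it also gives the components, the weight and a set of subrelations of
the input. The label of the root describes the core tuples in the same way.
Labels have $n^{O(1)}$ bits.

By Lemma~\ref{lem-tree} and Theorem~\ref{thm-marking}, a counterexample exists
if and only if some labelled tree meets the following conditions.
\begin{enumerate}
\item[(a)] The tree is a well-formed encoding. Its labels respect the inclusions
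  of $\Sch$ and all constructors other than $\exists E.C$. They make the chosen
  disjunct of $q$ true and the chosen ground parts false.
\item[(b)] An element is labelled $\exists E.C$ exactly when, according to the
  labels, an $E$-path leads from it to an element labelled $C$.
\item[(c)] There is a closed marking, with atoms evaluated by the labels.
\end{enumerate}
Indeed, by induction on expressions, (a) and (b) force the labels to be the true
ones.

Condition (b) is checked by a two-way alternating B\"uchi automaton with
$n^{O(1)}$ states. It visits all elements. For each $\exists E.C$ present in a
label, it guesses a finite walk that follows an automaton for $E$ and ends at a
label containing $C$. For each one that is absent, it runs the dual check. We
convert it to a nondeterministic parity automaton.

For (a) and (c) we construct a nondeterministic automaton directly. A
\emph{route} consists of some moves to the parent, then at most one move to a
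sibling with a given index, then some moves to children with given indices.
There are at most $4b^j$ routes of length $j$, and every node at distance $j$ is
reached by one of them. The \emph{view} of a node has an entry for each route of
length $j\le J+1$. The entry gives the label of the node reached, or says that
there is no such node. If $j\le J$, it also lists the marks $(S,K)$ of that node
with $|S|\le k_j$. Each separator gives at most $n$ pieces, so a view has
$n^{O(1)}B$ bits.

The states of the automaton are all possible views, and every run is accepting.
The entry for the empty route must give the actual label, and its marks define
the marking. A transition compares the views of a node and of all its children.
Whenever one move leads from one of these nodes to another, each entry of the
first view that starts with this move must agree with the entry of the second
view for the rest of the route. This comparison is possible because
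$k_{j-1}\ge k_j$. At the root, routes that start upwards or sideways must be
declared to lead nowhere. By induction on the length of routes, all views in a
run are correct.

Condition (a) can be read off the views. So can support at an element: the view
contains all visible marks, and the labels within distance $J+1$ determine the
truth of any atom whose variables lie within distance $J$. Support is tested by
trying all $Z$ and $f$, in time $2^{n^{O(1)}B}$. We keep only the states that
satisfy (a) and the closure conditions.

The product of the two automata has size $2^{n^{O(1)}B}$ and has $n^{O(1)}$
priorities. Its emptiness can therefore be tested in the stated time.
\end{proof}

Different sequences give different bounds. We begin with a sequence of length
two.

\begin{corollary}\label{cor-sep}
Whether $\Sch\models q\subseteq q'$ can be decided in time
$2^{n^{O(1)}(1+\sep(q'))}$. In particular, containment is in EXPTIME for every
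class of right-hand queries with polynomially many minimal separators.
\end{corollary}

\begin{proof}
Take $J=2$ and $k_1=k_2=\ell$.
\end{proof}

This covers the queries whose graphs are chordal, weakly chordal, circle or
circular-arc graphs; see \cite{BT} for these classes. Since
$\sep(q')\le n2^{\ell}$, the corollary also implies (\ref{eq-old}) whenever
$\ell_1\ge2$. A longer constant sequence gives the square root.

\begin{corollary}\label{cor-sqrt}
Whether $\Sch\models q\subseteq q'$ can be decided in time
$2^{n^{O(\sqrt\ell)}}$.
\end{corollary}

\begin{proof}
We may assume $\ell\le n$. Take $k=\lceil\sqrt\ell\,\rceil$, $J=k+1$ and
$k_j=k$ for all $j$. Then $b^J=n^{O(k)}$ and $\sep_k(q')\le n\ell^k$.
\end{proof}

To get the best constant we let the sequence decrease linearly. This balances
the terms of $B$.

\begin{theorem}\label{thm-sharp}
Let the maximum arity $r$ be fixed, and let $\ell\le n$. As
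$\ell/\log n\to\infty$, whether $\Sch\models q\subseteq q'$ can be decided in
time
\[
  2^{2^{(1+o(1))\,w(n,\ell)}}.
\]
For unrestricted arity, the same holds with $\sqrt2+o(1)$ in place of $1+o(1)$.
\end{theorem}

\begin{proof}
Put $\lambda=\log n$, $\rho=\ell/\lambda$ and $g=\frac12\log\rho$. Then
$w=w(n,\ell)=\lambda\sqrt{\rho g}$. Put $\kappa=w/g$, and note that both
$\lambda$ and $\kappa$ are $o(w)$. Let
\[
  J=\lceil w/\lambda\rceil+1,\qquad
  \theta_j=\min\Bigl\{1,\frac{J-j+1}{J-1}\Bigr\},\qquad
  k_j=\lfloor\kappa\theta_j\rfloor .
\]
The sequence is admissible, because
\[
  \sum_{j=2}^J(k_j+1)>\kappa\sum_{j=2}^J\theta_j=\frac{\kappa J}{2}
  \ge\frac{w^2}{2g\lambda}=\frac\ell2 .
\]

For $0<y\le\ell$, a set of size $\ell$ has at most $(e\ell/y)^y$ subsets of size
at most $y$. We have $\ell/\kappa=\sqrt{\rho g}$, so
$\log(e\ell/\kappa)=(1+o(1))g$. Also $\theta\log(1/\theta)\le1$ for
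$0<\theta\le1$. Hence, uniformly in $j$,
\[
  \log\bigl(1+\sep_{k_j}(q')\bigr)
  \le 1+\lambda+\kappa\theta_j\log(e\ell/\kappa)+\kappa
  =\theta_jw+o(w).
\]
For fixed $r$ we have $\log b=(1+o(1))\lambda$. Since
$j\le(1-\theta_j)(J-1)+2$, this gives
\[
  \log b^{\,j}\le(1-\theta_j)w+o(w).
\]
So each of the $J$ terms of $B$ is at most $2^{w+o(w)}$. The factors $J$ and
$p(n)$ are $2^{o(w)}$, and Theorem~\ref{thm-main} gives the first statement.

In general $r\le n$, so $\log b\le(2+o(1))\log n$. Repeat the computation with
$\lambda=2\log n$, and use $w(n^2,\ell)=(\sqrt2+o(1))\,w(n,\ell)$.
\end{proof}

\section{Optimality of the Exponent}
\label{sec-lower}

We reduce from acceptance by an alternating Turing machine $M$ with one tape
over $\{0,1\}$. We assume that each nonhalting configuration has two
transitions. We also assume that, on the given input $u$, all computations halt
and stay within the cells $0,\dots,2^m-1$. The reduction has positive integer
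parameters $\beta$, $\gamma$ and $J$, and we put
\[
  m=J\beta,\qquad H=2^{\gamma+1}.
\]
A configuration will be a tree of depth $J$ and branching $2^\beta$, with one
leaf for each cell. The roots of successive configurations will be joined by a
path of length $H$. Each of a number of paths in the query will compare $\gamma$
address bits. Such a path descends only to the level at which its bits are
determined. This mirrors the decreasing sequence in Theorem~\ref{thm-sharp}.

\subsection*{Encoding of edges}

We need three kinds of directed edges: $\Down$, $\Next$ and $\Pend$. A single
atom must be able to follow some edges forwards and others backwards. For this
purpose, an atomic concept divides the elements into even and odd ones, and each
kind $X$ is stored in two binary relations $X_0,X_1$. There is an
\emph{$X$-edge} from $a$ to $a'$ if either
\begin{itemize}
\item $a$ is even, $a'$ is odd and $(a,a')\in X_0$, or
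\item $a$ is odd, $a'$ is even and $(a',a)\in X_1$.
\end{itemize}
Existential and universal quantification over $X$-successors can be written with
$\exists[\$i]$ and Boolean operators.

The even end of an edge is always the first component of its tuple. Suppose that
the parity of a variable $z$ is known. Then any disjunction of conditions of the
form ``$z'$ is reached from $z$ along (or against) an $X$-edge, and $C(z)$ and
$C'(z')$ hold'' is a single atom of linear size. Its arguments are $(z,z')$ if
$z$ is even, and $(z',z)$ if $z$ is odd.

\subsection*{Encoding of computations}

We use pairwise disjoint concepts $L_0,\dots,L_J,O_1,\dots,O_{H-1}$. The
elements of each have the parity of its index, and we write $O_H$ for $L_0$. An
\emph{address} of $m$ bits and a \emph{digit} of $\beta$ bits are stored in
atomic concepts. So is a \emph{record}, which consists of a state, a head
position, a scanned bit, the position and value of the last write, and a flag
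$\Init$. The schema $\Sch_u$ says the following.
\begin{enumerate}
\item Each element of $L_0\sqcup\dots\sqcup L_{J-1}$ has a $\Down$-successor
  with each of the $2^\beta$ digits. For $j<J$, the $\Down$-successors of an
  element of $L_j$ are in $L_{j+1}$, and they inherit its record and its first
  $j\beta$ address bits.
\item For $j\ge1$, the $j$-th group of $\beta$ address bits of an element of
  $L_j$ equals its digit. Each such element has a $\Pend$-successor.
\item Elements of $L_J$ have bits $\Old$ and $\New$. If $\Init$ holds, $\New$ is
  the initial content of the addressed cell. If $\Init$ fails, $\New$ is the
  last value written when the address is the last position written, and equals
  $\Old$ otherwise. When the address is the head position, $\New$ is the scanned
  bit.
\item A record with $\Init$ has the initial state and head position. No record
  has a rejecting state.
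\item An element of $L_0$ in a universal state has a $\Next$-successor in $O_1$
  for each of its two transitions. In an existential state it has one for at
  least one transition. The record of this successor gives the resulting state,
  head position and write, and does not have $\Init$.
\item For $1\le i<H$, an element of $O_i$ has a $\Next$-successor in $O_{i+1}$,
  and its $\Next$-successors inherit its record.
\end{enumerate}
The schema also defines a concept name for each union
$L_1\sqcup\dots\sqcup L_{j-1}$. In item~5, an extra bit on the successor
identifies the transition. With the usual bitwise assertions for copying,
comparing, incrementing and decrementing, $\Sch_u$ has
\begin{equation}\label{eq-size}
  O\bigl(2^\beta\beta+m^2+(J+H)^2+|u|\,m\bigr)
\end{equation}
symbols for fixed $M$. The left-hand query is
$q_u()\leftarrow L_0(x)\wedge\Init(x)$.

A \emph{frame} consists of two $\Down$-paths $x_0,\dots,x_J$ and $y_0,\dots,y_J$
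with $x_j,y_j\in L_j$, and a $\Next$-path from $x_0$ to $y_0$ through
$O_1,\dots,O_{H-1}$. It is a \emph{conflict} if $x_J$ and $y_J$ have the same
address and $\New(x_J)\ne\Old(y_J)$.

If $M$ accepts $u$, an accepting computation tree gives a finite tree-shaped
model of $\Sch_u$, which we call \emph{standard}. It has one $L_0$-element for
each node of the computation tree, and only the edges required above. The bit
$\New$ describes the current tape and $\Old$ the previous one. The
$\Pend$-successors lie in no $L_j$ or $O_i$, and have no other neighbours. A
standard model satisfies $q_u$ and has no conflict.

\subsection*{Encoding of conflicts}

Fix $1\le j\le J$. Let $\val$ and $\val'$ be numbers below $2^\gamma$, each read
from at most $\gamma$ bits of an element. The \emph{link} for $j,\val,\val'$ is
a path of $2j+2H$ atoms from $x_j$ to $y_j$, with fresh inner variables. Its
$i$-th atom permits the following steps:
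\begin{enumerate}
\item[(P)] along a $\Pend$-edge out of $L_j$, or against a $\Pend$-edge into
  $L_j$;
\item[(U)] provided that $i\le j+H$, against a $\Down$-edge, starting either in
  $L_1\sqcup\dots\sqcup L_{j-1}$ or at an element of $L_j$ with
  $2\,\val=i-1$;
\item[(N)] along a $\Next$-edge;
\item[(D)] provided that $i>j+H$, along a $\Down$-edge, ending either in
  $L_1\sqcup\dots\sqcup L_{j-1}$ or at an element of $L_j$ with
  $2\,\val'=i-2j-H$.
\end{enumerate}
The $i$-th step starts at an element with the parity of $j+i-1$. It is therefore
expressed by a single atom with $O(\gamma)$ symbols. Informally, a link
transmits a number through its time of departure.

\begin{lemma}\label{lem-link}
Consider a frame in a model of $\Sch_u$. If $\val(x_j)=\val'(y_j)$, then the
link can be matched between $x_j$ and $y_j$. In a standard model the converse
holds too.
\end{lemma}

\begin{proof}
Let $a=\val(x_j)$, so that $2a\le H-2$. Suppose that $\val'(y_j)=a$. Make $2a$
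steps (P), then follow the frame with $j$ steps (U), $H$ steps (N) and $j$ steps
(D), and finish with $H-2a$ steps (P). The first step (U) has number $2a+1$, and
the last step (D) has number $2a+2j+H$. All the steps are permitted.

Conversely, take a match of the link in a standard model, and view it as a walk.
Steps (P) only move between $x_j$ and its pendant. Since $y_j\ne x_j$, the walk
has to leave, and it can do so only by (U) at step $2a+1$. Steps (D) are not
available up to step $j+H$, and $2a+j+1\le j+H$. So the walk climbs to $x_0$ and
enters a $\Next$-path. It reaches the end of that path at step $2a+j+H$.

The model is a tree, and $\Next$-edges are never followed backwards. As the walk
ends at $y_j$, it must now be at $y_0$, and it makes no further step (N). Steps
(U) are no longer available. The walk therefore descends, and at step $2a+2j+H$
it enters an element of $L_j$ with $\val'=a$. After that only steps (P) are
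possible, so this element is $y_j$.
\end{proof}

The Boolean conjunctive query $q'_u$ describes a frame and adds $P+1$ links,
where $P=\lceil m/\gamma\rceil$. For $1\le i\le P$, the $i$-th link has
$j=\min\{J,\lceil i\gamma/\beta\rceil\}$. Both its values are read from the
address bits numbered $(i-1)\gamma+1$ to $\min\{i\gamma,m\}$. In any frame these
bits are the same at $x_j$ and $x_J$, and likewise at $y_j$ and $y_J$. The last
link has $j=J$, $\val=\New$ and $\val'=1-\Old$. The number of variables of
$q'_u$ is at most
\begin{equation}\label{eq-vars}
  \sum_{i=1}^{P}\Bigl(\frac{2i\gamma}{\beta}+2+2H\Bigr)+O(J+H)
  =\frac\gamma\beta\,P(P+1)+O(PH+J),
\end{equation}
and its number of atoms is linear in its number of variables.

\begin{theorem}\label{thm-red}
$M$ accepts $u$ if and only if $\Sch_u\not\models q_u\subseteq q'_u$.
\end{theorem}

\begin{proof}
``$\Rightarrow$'' A standard model satisfies $q_u$. By Lemma~\ref{lem-link}, a
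match of $q'_u$ in it would give a conflict, and there is none.

``$\Leftarrow$'' Take a model in which $q_u$ is true and $q'_u$ is false. By
Lemma~\ref{lem-link} it has no conflict. The \emph{leaves} of an element
$c\in L_0$ are the ends of the $\Down$-paths of length $J$ from $c$. Every
address occurs among them. Say that $c$ \emph{represents} a configuration if it
has the right state and head position, and $\New$ gives the right tape content
at every leaf. In that case its scanned bit is right too.

The witness for $q_u$ represents the initial configuration. Suppose that $c$
represents a configuration, and let $c'$ be reached from $c$ by the path that
items 5 and 6 provide for a transition. Each leaf of $c'$ has the address of
some leaf of $c$. As there is no conflict, its bit $\Old$ is the content of that
cell before the transition. By item~3, $c'$ represents the successor
configuration. Continuing in this way, we obtain a computation tree without
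rejecting states. All computations halt, so $M$ accepts $u$.
\end{proof}

It remains to choose the parameters. We use the time hierarchy theorem
\cite{HS}, and the fact that a language decidable in deterministic time $2^s$ is
accepted in alternating space $O(s)$, when $s$ is constructible and at least
linear \cite{CKS}.

\begin{theorem}\label{thm-lower}
Let $\epsilon,\delta>0$. Let $\ell(n)$ be computable in time polynomial in $n$,
with $\ell(n)/\log n\to\infty$ and $\ell(n)\le n^{1-\delta}$. For every
deterministic algorithm that decides containment, there are infinitely many $n$
for which it takes more than
\[
  2^{2^{(1-\epsilon)\,w(n,\ell(n))}}
\]
steps on some instance of size at most $n$ whose right-hand query has at most
$\ell(n)$ variables. The instances need only binary relations and Boolean
queries with one disjunct. They use no constants, number restrictions or regular
expressions.
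\end{theorem}

\begin{proof}
We may assume that $\epsilon<1$ is rational, and we put $\eta=\epsilon/4$. To
words of length $N$ we associate $n=N^4$ and $\ell=\ell(n)$. Write
$\lambda=\log n$, $\rho=\ell/\lambda$ and $w=w(n,\ell)$. For large $N$ put
\[
  \beta=\lfloor(1-\eta)\lambda\rfloor,\qquad
  \gamma=\lfloor\tfrac12\log\rho\rfloor,\qquad
  J=\lfloor(1-\eta)\sqrt{\rho\gamma}\rfloor .
\]
(In computing these integers we may first round $\lambda$ down; this affects
none of the estimates.) Then $H\le2\sqrt\rho=o(J)$ and $P\to\infty$. So
(\ref{eq-vars}) is
\[
  (1+o(1))\,J^2\beta/\gamma\ \le\ \bigl((1-\eta)^3+o(1)\bigr)\,\ell,
\]
which is at most $\ell$ for large $N$. Moreover
$m=J\beta=((1-\eta)^2+o(1))\,w$. Put $m'=m-J$. Since $J=o(w)$, we have
$m'\ge(1-3\eta)w$ for large $N$.

The number $m'$ is computable in time polynomial in $N$, and eventually
$2^{m'}\ge N$. By the hierarchy theorem, some language $\mathcal L$ is decidable
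in time $2^{2^{m'}}$ but not in time $O(2^{2^{m'-1}})$. It is accepted by an
alternating machine in space $O(2^{m'})$. Add a step counter to this machine and
encode its tape symbols in binary. Since $J\to\infty$, for large $N$ the
resulting machine $M$ meets our assumptions, on an encoded input $u$ of length
$O(N)$.

We have $2^\beta\le n^{1-\eta}$, and both $m^2$ and $(J+H)^2$ are
$O(\ell\log^2n)$. Also $|u|\,m=O(n^{3/4}\log n)$. The query $q'_u$ has
$O(\ell\gamma)$ symbols, and each symbol takes $O(\log n)$ bits. By
(\ref{eq-size}), the whole instance has size at most $n$ for large $N$. It can
be computed in polynomial time.

Suppose that an algorithm stayed within the stated number of steps for all large
$n$. By Theorem~\ref{thm-red}, we could decide $\mathcal L$ in time
$N^{O(1)}+2^{2^{(1-4\eta)w}}=O(2^{2^{m'-1}})$, a contradiction.
\end{proof}

Standard models are finite. Theorem~\ref{thm-lower} therefore holds also for
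containment over finite databases.

\begin{corollary}\label{cor-half}
Containment under \DLR\ constraints is decidable in time
$2^{2^{O(\sqrt n\log n)}}$. It is not decidable in time $O(2^{2^{n^c}})$ for any
$c<1/2$.
\end{corollary}

\begin{proof}
For the upper bound, use Corollary~\ref{cor-sqrt} with $\ell=n$. For the lower
bound, choose a rational $\delta\in(0,1)$ with $(1-\delta)/2>c$, and apply
Theorem~\ref{thm-lower} to $\ell(n)=\lfloor n^{1-\delta}\rfloor$.
\end{proof}

\section{Query Answering}
\label{sec-answer}

An \emph{incomplete database} $\D$ is a finite set of atoms whose arguments are
constants. A tuple $\vec c$ of constants is a \emph{certain answer} to $q$ if
$q(\vec c\,)$ holds in every model of $\Sch$ that satisfies $\D$. As observed in
\cite{CDL}, this means that the conjunction of $\D$ is contained in
$q(\vec c\,)$ under $\Sch$.

\begin{theorem}
Let $n$ bound the total size of $\Sch$, $\D$, $q$ and $\vec c$, and let
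$\ell\ge1$ bound the number of existential variables in a disjunct of $q$.
Whether $\vec c$ is a certain answer can be decided in time
$2^{n^{O(\sqrt\ell)}}$, and also in time $2^{n^{O(1)}(1+\sep(q))}$. The bounds
of Theorems~\ref{thm-sharp} and~\ref{thm-lower} hold for this problem under the
same hypotheses on $\ell$ and on the arity. For the lower bound, a database with
one fact is enough.
\end{theorem}

\begin{proof}
Apply Section~\ref{sec-upper} with the conjunction of $\D$ as the left-hand
query, treating the distinguished variables of $q$ as names for the elements
$\vec c$. This does not change the graphs of $q$. For the lower bound, replace
$q_u$ by the fact $(L_0\sqcap\Init)(c)$, where $c$ is a constant.
\end{proof}

The corresponding bound in \cite{CDL} has $d^{\ell}$ in the exponent, where $d$
is the number of constants. In the second bound above, the exponent is
polynomial in the size of the database, with a degree that does not depend on
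the query.

\section{Conclusions}
\label{sec-concl}

For containment under \DLR\ constraints, the number of existential variables in
the bound of \cite{CDL} can be replaced by its square root, when the bound is
expressed in terms of the total input size. For fixed maximum arity, and in the
range of $\ell$ covered by Theorem~\ref{thm-lower}, we have determined the top
exponent up to a factor $1+o(1)$.

Three questions are left open here. For unrestricted arity, our upper and lower
bounds on the top exponent differ by a factor $\sqrt2$. Our upper bounds concern
arbitrary models, and we do not know whether the same exponent can be attained
over finite ones. Finally, having polynomially many minimal separators is a
sufficient condition for EXPTIME, and we have not given a condition that is both
necessary and sufficient for arbitrary classes of queries.

\end{document}
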